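# The Convex Hull of the Perfect Partitions in the Constrained Integer Partitioning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perfect partitions of $n$ independent uniform integers from $\{1,\dots,M\}$ into two subsets whose cardinalities differ by $s$, and ask which solutions of the linear relaxation are mixtures of perfect partitions. We assume that $s/n\to b\in[0,\sqrt2-1)$ and $n^{-1}\log_2M\to\kappa\in(0,\kappa_c(b))$, where $\kappa_c$ is the boundary of the hard phase found by Borgs, Chayes, Mertens and Pittel. All results hold with high probability. We show that, up to sets of small relative volume, the convex hull of the perfect partitions is cut out of the relaxation by one inequality: the entropy of a fractional partition must be at least $\log M$, within an error $O(\log n)$. This yields a new curve $\kappa_v(b)<\kappa_c(b)$ in the phase diagram, with $\kappa_v(0)=1/(2\log 2)$. For $\kappa<\kappa_v$ the hull fills almost all of the relaxation. For $\kappa>\kappa_v$ it fills an exponentially small fraction, whose rate we compute. On both sides of the curve, the hull has at least $(cn/\log n)^{n/2}$ facets.

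## 1. Introduction

Integer partitioning is one of the few NP-hard problems whose random version can be analyzed in detail. A partition of the integers $X_1,\dots,X_n$ into two subsets is *perfect* if the two sums differ by at most one. When the $X_j$ are independent and uniform on $\{1,\dots,M\}$, with $M=2^{\kappa n}$, perfect partitions typically exist for $\kappa<1$ and not for $\kappa>1$. This was predicted by Mertens [16] and proved by Borgs, Chayes and Pittel [4].

Borgs, Chayes, Mertens and Pittel [3] prescribed in addition the *bias* $s=bn$, the difference of the two cardinalities. For $b>b_c=\sqrt2-1$, the best partition is obtained by sorting. For $b<b_c$, let $(\zeta,\eta)$ be the unique solution of

$$\int_0^1y\tanh(\zeta y+\eta)\,dy=0,\qquad \int_0^1\tanh(\zeta y+\eta)\,dy=-b,\tag{1.1}$$

and put

$$\kappa_c(b)\log2=b\eta+\int_0^1\log\big(2\cosh(\zeta y+\eta)\big)\,dy.\tag{1.2}$$

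They proved that with high probability (w.h.p.) there are no perfect partitions for $\kappa>\kappa_c(b)$, and exponentially many below a second curve $\kappa_-(b)\le\kappa_c(b)$. They also examined the linear relaxation, in which a fraction $x_j\in[0,1]$ of $X_j$ goes to the first subset. For $b<b_c$ the fractional perfect partitions form a polytope $P$ with about $2^{\kappa_cn}$ vertices, and only an exponentially small fraction of these vertices are integral.

Here we ask about the other points of $P$. **Which fractional perfect partitions can be realized by a lottery over true perfect partitions?** These points form the convex hull $Q\subset P$ of the perfect partitions. We want to know its shape, its volume, and how many inequalities are needed to describe it.

The closest earlier work is of two kinds. Lueker [14], Dyer and Frieze [7], and Borst, Dadush, Huiberts and Tiwari [5] bounded the integrality gap of random binary programs with inequality constraints. This compares an integer hull with its relaxation in one random direction, but gives neither its volume nor its facets.

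The second kind concerns the convex hull of *independent* random vertices of the cube. Dyer, Füredi and McDiarmid [8] compared this hull with the level sets of the entropy, and showed that about $(2/\sqrt e)^n$ points are needed to fill the cube. Bárány and Pór [1] used the same comparison to obtain superexponentially many facets. Their bound was raised to $(cn/\log n)^{n/2}$ by Gatzouras, Giannopoulos and Markoulakis [11], and to $(cn)^{n/2}$ by Friedland [10]. Castillo and Ferroni [6] have since found 0/1-polytopes with an almost factorial number of facets.

We borrow the comparison with entropy level sets from [8] and [1]. Their proofs, however, rest on independence, which fails badly here: any $n-1$ affinely independent vertices of $Q$ determine all the others. We know of no earlier volume threshold or superexponential facet bound for the integer hull of a typical partitioning or knapsack instance.

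We prove that for $b<b_c$ and $0<\kappa<\kappa_c(b)$, the hull $Q$ is, in the sense of volume, the part of $P$ where the entropy exceeds $\log M+O(\log n)$. This splits the region into a phase $\kappa<\kappa_v(b)$ where almost every fractional solution can be realized, and a phase $\kappa>\kappa_v(b)$ where almost none can. The new curve is governed by the equations (1.1), with $\tanh u$ replaced by the Langevin function $\coth u-1/u$. In both phases $Q$ has $n^{\Theta(n)}$ facets, whereas $P$ has at most $2n$.

Section 2 states the results, and Section 3 explains the strategy. Sections 4 and 5 develop the two main tools, which are combined in Section 6 into a criterion for membership in $Q$. Volumes are treated in Section 7 and facets in Section 8. Section 9 lists open problems.

## 2. Statement of Main Results

Throughout the paper we fix

$$0\le b<b_c,\qquad 0<\kappa<\kappa_c(b),\tag{2.1}$$

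and let $n\to\infty$ with $n^{-1}\log_2M\to\kappa$, $s/n\to b$ and $s\equiv n\pmod 2$. Constants may depend on $\kappa$ and $b$, and $n$ is always large.

Let $\mathbf e=(1,\dots,1)$, $k=(n+s)/2$ and $t=\lceil\frac12\sum_jX_j\rceil$. A *solution* is a vector $a\in\{0,1\}^n$ with $a\cdot\mathbf e=k$ and $a\cdot X=t$. Equivalently, the sign vector $\sigma=2a-\mathbf e$ has bias $s$ and $\sigma\cdot X\in\{0,1\}$. Perfect partitions with $\sigma\cdot X=-1$ lie in a parallel plane, and everything below holds for them after rounding $t$ down instead of up.

Let $A$ be the $2\times n$ matrix with columns $(X_j/M,1)$, let $\beta=(t/M,k)$, and define

$$\mathcal A=\{x\in\mathbb R^n:Ax=\beta\},\qquad P=\mathcal A\cap[0,1]^n,\qquad Q=\operatorname{conv}\big(\mathcal A\cap\{0,1\}^n\big).$$

We write $\operatorname{vol}$ for $(n-2)$-dimensional volume. Let $H(u)=-u\log u-(1-u)\log(1-u)$, and set

$$H(x)=\sum_jH(x_j),\qquad P(h)=\{x\in P:H(x)\ge h\}.$$

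Our first theorem describes the shape of $Q$.

**Theorem 1.** *Assume (2.1). There is a constant $C$ such that, with $P_\pm=P(\log M\pm C\log n)$, w.h.p. $Q$ has dimension $n-2$ and*

$$\operatorname{vol}(P_+\setminus Q)=O(n^{-1})\operatorname{vol}P_+,\qquad \operatorname{vol}(Q\setminus P_-)=O(n^{-1})\operatorname{vol}Q .$$

*Moreover, w.h.p. the volumes of $Q$, $P_+$ and $P_-$ agree up to factors $n^{O(1)}$.*

**Remark 2.1.** The second estimate cannot be replaced by an inclusion, since the vertices of $Q$ have entropy zero. As a by-product, the theorem shows that perfect partitions exist w.h.p. in the region $\kappa_-(b)\le\kappa<\kappa_c(b)$ left undecided in [3].

To compute the volume, let

$$\psi(\theta,u)=\log\int_0^1e^{\theta H(x)-u(2x-1)}dx,\qquad 
\Phi(\theta)=\min_{\zeta',\eta'}\Big\{b\eta'+\int_0^1\psi(\theta,\zeta'y+\eta')\,dy\Big\}.\tag{2.2}$$

We will see that $\Phi$ is well defined, smooth and convex. Put

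$$\kappa_v(b)=\frac{\Phi'(0)}{\log2},\qquad \mathcal I(\kappa,b)=\sup_{\theta\ge0}\big\{\theta\kappa\log2-\Phi(\theta)+\Phi(0)\big\}.$$

**Theorem 2.** *Assume (2.1). Then $0<\kappa_v(b)<\kappa_c(b)$, and the following hold.*

1. *If $\kappa<\kappa_v(b)$, then w.h.p. $\operatorname{vol}Q/\operatorname{vol}P=1-O(n^{-1})$.*
2. *If $\kappa>\kappa_v(b)$, then $0<\mathcal I(\kappa,b)<\infty$ and, in probability,*
$$\frac1n\log\frac{\operatorname{vol}Q}{\operatorname{vol}P}\to-\mathcal I(\kappa,b).$$

**Remark 2.2.** For $b=0$ the minimum in (2.2) is at the origin, so $\Phi'(0)=\int_0^1H=1/2$ and $\kappa_v(0)=0.7213\ldots$. At this value $2^{1-\kappa}=2/\sqrt e$, the constant found in [8] for independent points.

Our last theorem shows that $Q$ is complicated even when it fills almost all of $P$.

**Theorem 3.** *Assume (2.1). There is $c>0$ such that w.h.p. $Q$ has at least $(cn/\log n)^{n/2}$ facets.*

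**Remark 2.3.** A $d$-dimensional 0/1-polytope has $O((d-2)!)$ facets [9], so the number of facets of $Q$ is $n^{\Theta(n)}$. The lower bound also holds for the knapsack polytope
$$\operatorname{conv}\Big\{a\in\{0,1\}^n:\sum_j(X_j+nM)a_j\le t+knM\Big\},$$
because $Q$ is one of its faces.

## 3. Preliminaries and Outline of Proof Strategy

### 3.1 Three Scales

Rounding the coordinates of $p\in P$ independently produces about $e^{H(p)}$ typical outcomes, and each is a solution with probability about $1/M$. This suggests the criterion $H(p)>\log M$.

Two difficulties arise. The solutions must average to $p$ exactly. Also, Theorem 3 needs a failure probability $e^{-cn}$ even when only polynomially many of the outcomes are solutions, which is beyond the second moment method.

We reduce the discrepancy in three stages. Define

$$g=\lfloor Mn^{-10}\rfloor,\qquad w=\lfloor Mn^{-35}\rfloor,\qquad N=n^{40}g.\tag{3.1}$$

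First, a deterministic count of basis solutions gives about $N$ roundings of $p$, with discrepancy $O(M)$ and the correct average. Second, a reserved set of $O(\log n)$ weights lowers the discrepancy to $O(w)$. Repairs of this kind go back to [14, 7]. Third, a moment of order $n/\log n$ shows that nearby values of the discrepancy are attained almost equally often.

### 3.2 Elementary Facts

We write $\|\cdot\|$ for the maximum norm, and measure distances in this norm except in Section 8. A subscript $S$ denotes restriction to the coordinates in $S$.

**(F1)** Let $U$ have independent coordinates, each with atoms of size at most $\alpha$. If $v^1,\dots,v^r$ are linearly independent, then $\mathbb P(v^i\cdot U=y_i\text{ for all }i)\le\alpha^r$. Indeed, condition on the coordinates outside a nonsingular $r\times r$ minor.

**(F2)** If $x,y\in[0,1]^n$ and $\|x-y\|\le1/2$, then $|H(x)-H(y)|\le nH(\|x-y\|)$.

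**(F3)** Let $\mathcal K$ be a nonempty compact convex subset of an affine space, let $x$ be a point of that space, and let $r>0$. If every point of the space within $r$ of $x$ is within $r$ of $\mathcal K$, then $x\in\mathcal K$. Otherwise, separate $x$ from $\mathcal K$ by a functional of norm one, and move $x$ by $r$ so as to increase that functional by $r$.

**(F4)** Call $S\subset[n]$ *mixed* if at least a quarter of its weights are at most $M/3$, and at least a quarter are at least $2M/3$. Then $A_S$ has a linear right inverse $\Lambda_S$ with
$$\|\Lambda_S\xi\|\le24\|\xi\|/|S|.$$
Indeed, $A_S$ sends the uniform probability vectors on these two groups to $(\alpha_1,1)$ and $(\alpha_2,1)$, where $\alpha_2-\alpha_1\ge1/3$. The coefficients of $\xi$ in this basis are at most $6\|\xi\|$ in absolute value.

We also use Vaaler's theorem [19]: every $d$-dimensional central section of $[-r,r]^n$ has Euclidean volume at least $(2r)^d$.

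### 3.3 Conditioning on the Leading Digits

Split $\{1,\dots,M\}$ into $n^6$ intervals, called *cells*, whose lengths differ by at most one. Let $D_j$ be the least element of the cell containing $X_j$, so that $0\le X_j-D_j\le Mn^{-6}$. Under the conditional law $\mathbb P_D$ given $D=(D_j)$, the weights are independent and uniform on their cells. Define $\tilde A,\tilde\beta,\tilde{\mathcal A},\tilde P$ as before, with $D$ in place of $X$.

**Lemma 3.1.** *There are constants $\delta_0,\varepsilon_1>0$ such that w.h.p. $[n]$ is mixed for the weights $D$, and $\tilde P$ contains points $x^\pm\in[\delta_0,1-\delta_0]^n$ with*
$$H(x^+)=(\kappa_c\log2+o(1))n\ge\log M+\varepsilon_1n,\qquad H(x^-)\le\log M-\varepsilon_1n.$$

**Proof.** Mixedness follows from the law of large numbers. Put $u_j=\zeta D_j/M+\eta$ and $p_j=(1-\tanh u_j)/2$, so that $H(p_j)=\log(2\cosh u_j)-u_j\tanh u_j$. By (1.1) and (1.2), w.h.p. $\|\tilde Ap-\tilde\beta\|=o(n)$ and $H(p)=(\kappa_c\log2+o(1))n$. By (F4), a correction of norm $o(1)$ turns $p$ into the required $x^+$.

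A vertex $v$ of $\tilde P$ has at most two fractional coordinates. Hence $x^-=(1-\tau)v+\tau x^+$ has entropy at most $nH(\tau)+2$, and a small constant $\tau>0$ suffices. ∎

We call such $D$ *typical*, and choose $x^\pm$ as functions of $D$. We also choose, as functions of $D$, indices $j_1,j_2$ with $D_{j_1}\le M/3$ and $D_{j_2}\ge2M/3$.

Both $\mathcal A$ and $\tilde{\mathcal A}$ are graphs over the other $n-2$ coordinates. From now on $\operatorname{vol}$ is Lebesgue measure in those coordinates. Euclidean volume is larger by a factor $O(n)$, which cancels in ratios.

Let $\iota:\tilde{\mathcal A}\to\mathcal A$ be the affine bijection that keeps those $n-2$ coordinates. It preserves $\operatorname{vol}$. Since $\|X-D\|\le Mn^{-6}$,

$$\|\iota p-p\|=O(n^{-5})\quad\text{whenever }p\in\tilde P\text{ or }\iota p\in P.\tag{3.2}$$

Put $x^*=\iota x^+$.

**Lemma 3.2.** *Let $D$ be typical.*

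1. *For fixed $\kappa'<\kappa_c$, $\operatorname{vol}P(\kappa'n\log2)\ge e^{-O(n)}$.*
2. *For fixed $C$, $\operatorname{vol}P_-\le n^{O(1)}\operatorname{vol}P_+$.*
3. *If $\mathcal K\subset P$ is convex and contains $x^*$, then all but a fraction $O(1/n)$ of its volume lies in $[2n^{-2},1-2n^{-2}]^n$.*

**Proof.** For (1), apply (F2) and Vaaler's theorem to a small cube centered at $x^*$.

The map $x\mapsto(1-\tau)x+\tau x^*$ multiplies volumes by $(1-\tau)^{n-2}$. With $\tau=4C\log n/(\varepsilon_1n)$ it sends $P_-$ into $P_+$, by concavity of $H$. With $\tau=4/(\delta_0n^2)$ it sends $\mathcal K$ into $\mathcal K\cap[2n^{-2},1-2n^{-2}]^n$. This proves (2) and (3). ∎

## 4. Roundings of a Fractional Partition

The next lemma is deterministic. We prove it by showing that no single basis solution is likely to be optimal for a random objective. Logistic objectives were used for counting by Barvinok and Samorodnitsky [2].

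**Lemma 4.1.** *Let $d\le n$, let $B$ be a $2\times d$ matrix with entries in $[0,1]$, and let $p\in[0,1]^d$ satisfy $e^{H(p)}\ge n^4N$. Then*
$$\Omega=\{a\in\{0,1\}^d:\|B(a-p)\|\le3\}$$
*has a subset $\mathcal F$, with $N/2\le|\mathcal F|\le N$, whose barycenter is within $(n+1)/N$ of $p$.*

**Proof.** We first claim that for every $f\in\mathbb R^d$, at least $N$ points $a\in\Omega$ satisfy $f\cdot a\ge f\cdot p$.

Let $W$ be the span of $f$ and the rows of $B$, and let $r=\dim W\le3$. Let $Y_1,\dots,Y_d$ be independent with $\mathbb P(Y_j\ge u)=1/(1+e^u)$. Maximize $Y\cdot x$ over $\{x\in[0,1]^d:x-p\perp W\}$.

By linear programming there is an optimal basis. It consists of a feasible point $v$ and a set $S$ of $r$ coordinates, such that $W$ projects isomorphically onto $\mathbb R^S$ and $v_j\in\{0,1\}$ for $j\notin S$. If $u\in W$ is defined by $u_S=Y_S$, optimality of the basis means that for $j\notin S$,
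$$Y_j\ge u_j\ \text{ if }v_j=1,\qquad Y_j\le u_j\ \text{ if }v_j=0.$$

For a fixed pair $(v,S)$, the probability that this holds and $\|Y_S\|\le\log4n$ is

$$\int_{\|u_S\|\le\log4n}\ \prod_{j\notin S}\frac{e^{u_j(1-v_j)}}{1+e^{u_j}}\prod_{j\in S}\frac{e^{u_j}}{(1+e^{u_j})^2}\,du_S .$$

Since $e^{u_jv_j}\le1+e^{u_j}$ and $u\cdot v=u\cdot p$, the integrand is at most

$$\prod_{j=1}^d\frac{e^{u_j(1-v_j)}}{1+e^{u_j}}=\prod_{j=1}^d\frac{e^{u_j(1-p_j)}}{1+e^{u_j}}\le e^{-H(p)}.$$

The last step uses $\log(1+e^u)\ge ux+H(x)$ for $x\in[0,1]$. As $\mathbb P(\|Y\|\le\log4n)\ge1/2$, there are at least $\frac12e^{H(p)}(2\log4n)^{-3}$ pairs $(v,S)$.

Round the coordinates of $v$ in $S$ so that $f\cdot v$ does not decrease. This gives a point $a\in\Omega$ with $f\cdot a\ge f\cdot p$. The pair $(a,S)$ determines $v$, and there are at most $n^3$ sets $S$. The claim follows.

Now consider the probability measures on $\Omega$ with all atoms at most $1/N$. Their means form a compact convex set. By the claim no hyperplane separates it strictly from $p$, so some such measure has mean $p$. Take an extreme one among those with mean $p$. There are $d+1$ equality constraints, so at most $d+1$ of its atoms lie strictly between $0$ and $1/N$. The points of mass exactly $1/N$ form the required set $\mathcal F$. ∎

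## 5. Local Flatness of Subset Sums

We have no control over the structure of the family produced by Lemma 4.1, so the next estimate must hold for every family. We use the following theorem of Kane and Tao [13]: for every $\mathcal F\subset\{0,1\}^d$,

$$\#\{(a^1,a^2,a^3,a^4)\in\mathcal F^4:a^1-a^2=a^3-a^4\}\le|\mathcal F|^{\log_26}.\tag{5.1}$$

**Lemma 5.1.** *Let $d\le n$, and let $\mathcal F\subset\{0,1\}^d$ with $|\mathcal F|\le N$. For $a\in\mathcal F$, let $y_a,y_a'$ be integers with $|y_a-y'_a|\le2w$. Let $U$ be a sum of $n$ independent vectors uniform on $\{0,\dots,g-1\}^d$, and put*
$$\xi_a=\mathbb I(a\cdot U=y_a)-\mathbb I(a\cdot U=y'_a),\qquad Z=\sum_{a\in\mathcal F}\xi_a.$$
*Then $\mathbb P(|Z|>n^{23})\le e^{-cn}$, where $c=c(\kappa)>0$.*

**Proof.** Remove $0$ from $\mathcal F$, which changes $Z$ by at most one. Let $m=2\lfloor\gamma n/\log n\rfloor$, where $\gamma>0$ is a small constant.

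Call $J\subset\mathcal F$ *separable* if for each $a\in J$ there is $v_a\in\mathbb Z^d$ with
$$\|v_a\|_1\le2n^2,\qquad a\cdot v_a=1,\qquad a'\cdot v_a=0\quad(a'\in J\setminus\{a\}).$$
Separable sets are linearly independent. Call $J$ *exceptional* if it is linearly independent, $|J|\le2m$, and either it is not separable or its span contains an element of $\mathcal F\setminus J$.

*Step 1: sets that are not separable.* Fix $j-1<2m$ elements of $\mathcal F$, and let $V$ be the set of vectors in $\{0,\pm1\}^d$ orthogonal to all of them. Put $m'=\lceil2m\log_2(n+1)\rceil$. By the pigeonhole principle, any $m'$ coordinates support a nonzero element of $V$.

Consequently the annihilator of $V$ modulo any prime has dimension less than $m'$, since otherwise it would project onto some $m'$ coordinates. It therefore contains at most $2^{m'}$ vectors with entries $0,1$, as in Odlyzko [17]. Since $|a\cdot v|\le n$, only primes up to $n$ matter. So for all but $n2^{m'}$ vectors $a$, the integers $a\cdot v$, $v\in V$, have greatest common divisor one.

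For such an $a$, write $1$ as a shortest possible sum of these integers, which form a symmetric set. Order the terms by adding a positive term when the partial sum is at most $0$, and a negative term otherwise. The partial sums lie in $(-n,n]$, and they are distinct by minimality. Thus there are at most $2n$ terms, and adding the corresponding vectors $v$ gives $v_a$.

Hence at most $n2^{m'}N^{j-1}$ sets of size $j$ are not separable.

*Step 2: sets that span another element.* Such a set contains independent vectors $a^1,\dots,a^r$ with $\sum_i\alpha_ia^i=a^0\in\mathcal F$, where $r\ge2$ and all $\alpha_i\ne0$.

Specify $a^3,\dots,a^r$, then $r$ coordinates on which $a^1,\dots,a^r$ are independent, and then the restrictions of $a^0,a^1,a^2$ to these coordinates. There are at most $N^{r-2}(8n)^r$ choices, and they determine the $\alpha_i$. It remains to count the triples in $\mathcal F^3$ for which $a^0-\alpha_1a^1-\alpha_2a^2$ equals a given vector.

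Let $\Delta(x)$ count the representations of $x$ as a difference of two elements of $\mathcal F$. By two applications of the Cauchy–Schwarz inequality and (5.1), the number of triples is at most
$$\Big(N\sum_x\Delta(x)\Delta(-\alpha_1x/\alpha_2)\Big)^{1/2}\le\Big(N\sum_x\Delta(x)^2\Big)^{1/2}\le N^{9/5}.$$
Hence at most $j(8n)^jN^{j-1/5}$ independent sets of size $j$ span another element.

*Step 3: truncation.* Call $a$ a *hit* if $a\cdot U\in\{y_a,y_a'\}$. Let $T$ be the number of exceptional sets that consist of hits. By (F1) and Steps 1 and 2,

$$(2m)^m\,\mathbb ET\le(2m)^m\sum_{j\le2m}(2n^{40})^j\Big(\frac{n2^{m'}}N+\frac{j(8n)^j}{N^{1/5}}\Big)\le\frac{e^{O(\gamma n)}}{M^{1/5}}\le e^{-c'n},\tag{5.2}$$

provided $\gamma$ is small enough.

Let $\mathcal G$ be the event that every set of at most $m$ hits is separable. Suppose that $\mathcal G$ fails, and let $J_0$ be a witness. Any separable set $J_1$ of at most $m$ hits, including the empty set, extends to a maximal independent subset $J$ of $J_0\cup J_1$. This $J$ is exceptional, since it either contains $J_0$ or spans a further element. So $T\ge1$, and at most $(2m)^mT$ ordered $m$-tuples of hits have a separable set of entries.

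Let $\sum'$ denote summation over the $m$-tuples in $\mathcal F$ whose set of entries is separable. By (5.2),

$$\mathbb P(\mathcal G^c)\le e^{-c'n},\qquad \mathbb E\big[Z^m\mathbb I(\mathcal G)\big]\le1+{\sum}'\,\big|\mathbb E\,\xi_{a^1}\cdots\xi_{a^m}\big|.\tag{5.3}$$

*Step 4: separable tuples.* Suppose that a tuple in $\sum'$ has $j$ distinct entries, of which $i$ occur only once. Let $F(U)$ be the product $\xi_{a^1}\cdots\xi_{a^m}$, with $\xi_a$ replaced by $\mathbb I(a\cdot U=y_a)$ for each of these $i$ entries. Define
$$\nabla_aF(U)=F(U)-F\big(U+(y_a-y_a')v_a\big).$$
A shift by a multiple of $v_a$ affects only the factor belonging to $a$. Hence applying all $i$ operators $\nabla_a$ to $F$ recovers the original product.

The law of $U$ is an $n$-fold convolution of a uniform law, and $i<n$. Sum by parts, and move each difference onto its own convolution factor. Each differenced factor has $\ell_1$ norm at most
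$$2\|(y_a-y'_a)v_a\|_1/g\le8wn^2/g.$$
Applying (F1) to one of the remaining factors gives
$$|\mathbb E\,\xi_{a^1}\cdots\xi_{a^m}|\le(2/g)^j(8wn^2/g)^i .$$

There are at most $m^m$ patterns of coincidences, each with at most $N^j$ tuples. Also $j-i\le(m-i)/2$ and $2n^{40}\cdot8wn^2/g\le n^{20}$. So the sum in (5.3) is at most $m^m(2n^{20})^m\le n^{21m}$. Markov's inequality now gives
$$\mathbb P(|Z|>n^{22})\le e^{-c'n}+2n^{-m},$$
which proves the lemma. ∎

We next transfer this estimate to the weights $X$. Let $\mathcal E_1$ be the event that every $X_j$ is at distance at least $Mn^{-8}$ from both ends of its cell. Its probability is $1-O(1/n)$.

**Corollary 5.2.** *Fix $D$, a splitting $[n]=R\sqcup S$ with $S\neq\emptyset$, a vector $z\in\{0,1\}^R$, a family $\mathcal C\subset\{0,1\}^S$ with $|\mathcal C|\le N$, and an interval $I=\{y_I,\dots,y_I+w-1\}$. Put*
$$y=t-z\cdot X_R,\qquad\lambda=w^{-1}\#\{a\in\mathcal C:a\cdot X_S\in I\}.$$
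*Outside an event of $\mathbb P_D$-probability at most $e^{-cn}$, if $\mathcal E_1$ holds and $|y-y_I|\le w$, then*

$$\big|\#\{a\in\mathcal C:a\cdot X_S=y\}-\lambda\big|\le n^{-7}\lambda+3n^{23}.\tag{5.4}$$

**Proof.** Pick $j_0\in S$. Let $U'$ be as in Lemma 5.1, on the coordinates $S\setminus\{j_0\}$. Extend it to a vector $U$ by setting $U_R=0$ and $U_{j_0}=-\sum_jU'_j$. Then $\|U\|\le Mn^{-8}$.

Let $Y$ have law $\mathbb P_D$ and be independent of $U$. For every vector $x$ with leading digits $D$ that satisfies $\mathcal E_1$, we have $\mathbb P(Y+U=x)=\mathbb P_D(X=x)$. So it suffices to bound the failure probability for $X=Y+U$, conditionally on $Y$. The noise changes neither the total weight nor $X_R$, so $y$ is now fixed. We may assume $|y-y_I|\le w$.

Choose independent uniform points $y'_a\in I$. Let $a'$ be $a$ with the coordinate $j_0$ deleted. Then $a\cdot U_S$ equals $a'\cdot U'$ if $a_{j_0}=0$, and $-(\mathbf e-a')\cdot U'$ if $a_{j_0}=1$. Apply Lemma 5.1 to these two parts of $\mathcal C$. Except with exponentially small probability, the count in (5.4) is within $2n^{23}$ of $\#\{a\in\mathcal C:a\cdot X_S=y'_a\}$.

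Given $X$, this last count is a sum of independent indicators with mean $\lambda$. By Bernstein's inequality it is within $n^{-7}\lambda+n^9$ of $\lambda$, except with probability $2e^{-n^2/3}$. ∎

## 6. An Entropy Criterion for Membership

### 6.1 The Reserved Weights

Call $S\subset[n]$ *flexible* if it is mixed and there is $z^0\in\{0,1\}^S$ with the following property. For every real $y\in[-M,M]$, some $z\in\{0,1\}^S$ satisfies
$$z\cdot\mathbf e=z^0\cdot\mathbf e,\qquad|(z-z^0)\cdot X_S-y|\le w.$$

We use a theorem of Lueker [15]. There is $c_0>0$ such that for large $r$, with probability at least $1-e^{-c_0r}$, every point of $[-\frac12,\frac12]$ is within $e^{-c_0r}$ of a subset sum of $r$ independent uniform variables on $[-1,1]$.

**Lemma 6.1.** *There are a constant $\varepsilon_0>0$, an integer $\rho=\Theta(\log n)$ and an event $\mathcal E_2$ of probability $1-o(1)$, on which every set of at least $(1-\varepsilon_0)n$ indices contains at least $\sqrt n$ disjoint flexible sets of size $\rho$.*

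**Proof.** Write $X_j=\lceil MV_j\rceil$ with $V_j$ uniform on $[0,1]$, and pair up the indices of a fixed set of size $\rho$. A difference $V_j-V_{j'}$ has density at least $1/2$ on $[-\frac12,\frac12]$. So we can mark the pairs independently with probability $1/2$, in such a way that the marked differences are independent and uniform on that interval.

Except with probability $e^{-\Omega(\rho)}$, the set is mixed and contains four disjoint groups of $\lfloor\rho/20\rfloor$ marked pairs, each satisfying Lueker's conclusion for the interval $[-\frac14,\frac14]$. The subset sums of the differences then approximate every point of $[-1,1]$ within $e^{-\Omega(\rho)}$. Let $z^0$ select $j'$ from each pair, and obtain $z$ by exchanges within pairs. Passing from $MV$ to $X$ costs at most $\rho$. Hence, if $\rho/\log n$ exceeds a large constant, the set is flexible with probability at least $1-e^{-c_1\rho}$, where $c_1>0$ is absolute.

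Choose $\varepsilon_0\le1/4$ with $H(2\varepsilon_0)\le c_1/4$. Take $\lfloor n/\rho'\rfloor$ disjoint blocks of size $\rho'=\lceil K_1\log n\rceil$, and put $\rho=\lceil(1-2\varepsilon_0)\rho'\rceil$. Let $\mathcal E_2$ be the event that every $\rho$-subset of every block is flexible. For large $K_1$ it fails with probability at most $ne^{-c_1\rho'/4}=o(1)$. Finally, deleting $\varepsilon_0n$ indices leaves fewer than $\rho$ indices in at most $n/(2\rho')$ blocks. ∎

For $\delta\in(0,\frac12)$, put $q=\lceil200/\delta\rceil+1$.

**Lemma 6.2.** *Let $R$ be a union of $q$ disjoint flexible sets $R_i$ of size $\rho$. Let $x\in[\delta/2,1-\delta/2]^R$ with $x\cdot\mathbf e\in\mathbb Z$. Then $x$ is within $w/M$ of*
$$\mathcal K=\operatorname{conv}\{z\in\{0,1\}^R:z\cdot\mathbf e=x\cdot\mathbf e,\ |(z-x)\cdot X_R|\le w\}.$$

**Proof.** Let $x'$ satisfy $A_Rx'=A_Rx$ and $\|x'-x\|\le\delta/4$, and fix $i$. Replace $x'$ on $R_i$ by the vector $z^0$ of that set, and restore the value of $A_Rx'$ using $\Lambda_{R\setminus R_i}$. The coordinates outside $R_i$ move by at most $24/(q-1)<\delta/4$. So they form a point $x''$ of the cube, with integer sum.

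The point $x''$ is a mixture of vertices of
$$\{v\in[0,1]^{R\setminus R_i}:A_{R\setminus R_i}(v-x'')=0\}.$$
Each vertex has either no fractional coordinate, or two whose sum is one. Hence $x''$ is a mixture of 0/1 vectors that have the same coordinate sum as $x''$, and total weight within $M$ of that of $x''$. Correct each of them on $R_i$, using flexibility. We obtain a point of $\mathcal K$ that is within $24/(q-1)$ of $x'$ outside $R_i$. The average of these points over $i$ is within $25/(q-1)\le\delta/8$ of $x'$.

The affine map $z\mapsto z-\Lambda_RA_R(z-x)$ sends $\mathcal K$ into the plane $\{z:A_Rz=A_Rx\}$, and moves its points by at most $w/M$. By (F3) with $r=\delta/4$, the image contains $x$. ∎

### 6.2 Points of High Entropy

Let $\mathcal E=\mathcal E_1\cap\mathcal E_2$. Call $p$ *$\delta$-regular* if $p\in[n^{-2},1-n^{-2}]^n$ and all but at most $\varepsilon_0n$ of its coordinates lie in $[\delta,1-\delta]$.

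**Theorem 6.3.** *For each $\delta\in(0,\frac12)$ there are $C_\delta,c>0$ with the following property. For every $D$, and every $\delta$-regular $p$ with $H(p)\ge\log M+C_\delta\log n$,*
$$\mathbb P_D\big(\mathcal E\text{ holds, and some }x\in\mathcal A\setminus Q\text{ has }\|x-p\|\le n^{-4}\big)\le e^{-cn}.$$

**Proof.** Let $p'$ range over the $2n$ points obtained by changing one coordinate of $p$ by $\pm2n^{-3}$. Let $R$ range over all sets of $q\rho$ indices, and put $S=[n]\setminus R$. If $C_\delta$ is large, then
$$H(p'_S)\ge H(p)-1-|R|\ge\log(n^4N).$$
So Lemma 4.1, applied to $\tilde A_S$ and $p'_S$, gives a family $\mathcal F$ that depends only on $D$, $p'$ and $R$.

Let $i$ range over the integers within $3$ of $p'_S\cdot\mathbf e$. Partition $\mathbb Z$ into intervals of $w$ integers, and let $I$ range over the $O(M/w)$ intervals that come within $4M$ of $p'_S\cdot D_S$. For each $a\in\mathcal F$, the number $a\cdot\mathbf e$ is one of these integers $i$, and $a\cdot X_S$ lies in one of these intervals, which we call $I(a)$.

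Apply Corollary 5.2 to all choices of $p',R,i,I$ and $z\in\{0,1\}^R$, and to all families
$$\mathcal C=\{a\in\mathcal F:a\cdot\mathbf e=i,\ f_1(a)=1\},$$
where $f_1$ is a coordinate function or the constant $1$. There are $e^{O(\log^2n)}$ choices, so the union of the excluded events has exponentially small probability.

Assume that none of these events occurs, that $\mathcal E$ holds, and that $x\in\mathcal A$ is within $n^{-4}$ of $p$. We show that $x\in Q$.

By Lemma 6.1, we can choose $R$ as in Lemma 6.2 with $p_R\in[\delta,1-\delta]^R$. Define an affine projection onto $\mathcal A$ by
$$\Pi v=v+\Lambda_R(\beta-Av).$$
We claim that

$$\operatorname{dist}(\Pi p',Q)=O(n^{-7})\quad\text{for every }p'.\tag{6.1}$$

Fix $p'$, and define the affine function
$$\phi(y,i)=p'_R+\Lambda_R\big(\beta-A_Rp'_R-(y/M,i)\big).$$
We have $\|Ap'-\beta\|\le1$ and $\|A_Sp'_S-(y_I/M,i)\|\le5$. So $\phi(y_I,i)$ is within $144/|R|=o(1)$ of $p'_R$. By Lemma 6.2, there is a probability measure $\mu_{i,I}$ on
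$$\{z\in\{0,1\}^R:z\cdot\mathbf e=k-i,\ |t-z\cdot X_R-y_I|\le w\}$$
whose mean is within $w/M$ of $\phi(y_I,i)$.

For $a\in\mathcal F$ and $z\in\{0,1\}^R$, put
$$\nu(a,z)=\frac w{|\mathcal F|}\,\mathbb I(a\cdot X_S+z\cdot X_R=t)\sum_I\mu_{a\cdot\mathbf e,I}(z).$$
This is a nonnegative measure supported on solutions. Let $f_2$ be a coordinate function on $\{0,1\}^R$ or the constant $1$. Multiply (5.4) by $w\mu_{i,I}(z)f_2(z)/|\mathcal F|$ and sum over $i,I,z$. This gives

$$\sum_{a,z}\nu(a,z)f_1(a)f_2(z)=\frac1{|\mathcal F|}\sum_{a\in\mathcal F}f_1(a)\int f_2\,d\mu_{a\cdot\mathbf e,I(a)}+O\Big(n^{-7}+\frac{Mn^{23}}N\Big).$$

By (3.1) the error is $O(n^{-7})$. Taking $f_2=1$, we see that $\nu$ has mass $1+O(n^{-7})$, and that its first moment on $S$ is $p'_S+O(n^{-7})$.

Now take $f_1=1$. The mean of $\mu_{a\cdot\mathbf e,I(a)}$ is $\phi(a\cdot X_S,a\cdot\mathbf e)+O(w/M)$. Since $\phi$ is affine, the first moment of $\nu$ on $R$ is
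$$\phi(p'_S\cdot X_S,\,p'_S\cdot\mathbf e)+O(n^{-7})=(\Pi p')_R+O(n^{-7}).$$
Normalizing $\nu$ proves (6.1).

Finally, let $v\in\mathcal A$ with $\|v-x\|\le n^{-4}$. Then $\|v-p\|_1\le2n^{-3}$, so $v$ is a mixture of the points $p'$. By (6.1), $v=\Pi v$ is within $O(n^{-7})$ of $Q$. So (F3) gives $x\in Q$. ∎

### 6.3 Points of Low Entropy

Call a point *diffuse* if it is a convex combination of affinely independent solutions, with all coefficients at most $3\log n/n$. Part (1) below is the tangent half-space argument of [8]. Part (2) is needed when $Q$ is exponentially smaller than $P$.

**Lemma 6.4.** *Let $\Gamma\ge1$, and let $p\in[n^{-2},1-n^{-2}]^n$ satisfy $H(p)\le\log M-(\Gamma+9)\log n$. For every $D$:*

1. *The $\mathbb P_D$-probability that a point of $Q$ lies within $n^{-4}$ of $p$ is at most $5n^{-2}$.*
2. *The $\mathbb P_D$-probability that a diffuse point lies within $n^{-4}$ of $p$ is at most $e^{-(\Gamma/3-1)n}$.*

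**Proof.** The affine function
$$f(x)=\sum_j\big(x_j\log p_j+(1-x_j)\log(1-p_j)\big)$$
satisfies $f(p)=-H(p)$ and $\sum_{a\in\{0,1\}^n}e^{f(a)}=1$. Put
$$\omega(a)=\max\{0,\ f(a)+\log M-8\log n\},$$
and note that $\omega(a)\le\log M\le n$. Let $T$ be the maximum of $\sum_{a\in J}\omega(a)$ over the sets $J$ of solutions whose sign vectors are linearly independent.

By (F1), a given set of $j$ independent sign vectors consists of solutions with probability at most $(4n^6/M)^j$. Therefore

$$\mathbb E_D\big[e^T\mathbb I(T>0)\big]\le\prod_{a:\,\omega(a)>0}\Big(1+\frac{4n^6}Me^{\omega(a)}\Big)-1\le e^{4/n^2}-1\le\frac5{n^2}.\tag{6.2}$$

Suppose that a mixture $x=\sum_i\lambda_ia^i$ of solutions is within $n^{-4}$ of $p$. Then $f(x)\ge-H(p)-1$, so $\sum_i\lambda_i\omega(a^i)\ge\Gamma\log n$. In particular $T>0$, and (6.2) gives (1).

If the representation is diffuse, then $\sum_i\omega(a^i)\ge\Gamma n/3$. Deleting at most one of the $a^i$ makes the sign vectors linearly independent. Hence $T\ge(\Gamma/3-1)n$, and (6.2) gives (2). ∎

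## 7. The Volume Transition

### 7.1 Proof of Theorem 1

Condition on a typical $D$. Theorem 6.3 with $p=x^+$, together with (3.2), shows that w.h.p. $Q$ contains a neighborhood of $x^*$ in $\mathcal A$. So $Q$ has dimension $n-2$.

By Lemma 3.2(1), $\operatorname{vol}P_+\ge e^{-Kn}$, where $K$ does not depend on $C$. The points of $P$ with more than $\varepsilon_0n$ coordinates outside $[2\delta,1-2\delta]$ have volume at most $2^n(4\delta)^{\varepsilon_0n-2}$. Fix $\delta$ so small that this is at most $e^{-(K+1)n}$, and set
$$C=\max\{C_\delta,\,3K+15\}+1.$$

Let $G$ be the set of $\delta$-regular points $p\in\tilde P$ with $H(p)\ge\log M+C_\delta\log n$. It depends only on $D$. By (3.2), (F2) and Lemma 3.2(3), the set $\iota G$ lies in $P_-$ and contains all but a fraction $O(1/n)$ of $P_+$. Theorem 6.3, Fubini's theorem and Markov's inequality show that w.h.p.
$$\operatorname{vol}(\iota G\setminus Q)\le e^{-cn/2}\operatorname{vol}G\le e^{-cn/2}n^{O(1)}\operatorname{vol}P_+ ,$$
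where the last step is Lemma 3.2(2). This proves the first estimate. In particular, w.h.p. $\operatorname{vol}Q\ge e^{-Kn}/2$.

For the second estimate, triangulate $Q$ using its vertices. In an $(n-2)$-simplex, a given barycentric coordinate exceeds $\tau$ on a fraction $(1-\tau)^{n-2}$ of the volume. Combining this with Lemma 3.2(3), we see that all but a fraction $O(1/n)$ of $Q$ consists of diffuse points of $[2n^{-2},1-2n^{-2}]^n$. Those that lie outside $P_-$ belong to $\iota G'$, where
$$G'=\{p\in\tilde P\cap[n^{-2},1-n^{-2}]^n:H(p)\le\log M-(3K+15)\log n\}.$$

We have $\operatorname{vol}G'\le1$. By Lemma 6.4(2) with $\Gamma=3K+6$, the diffuse points of $\iota G'$ have expected volume at most $e^{-(K+1)n}$. So w.h.p. their volume is at most $2e^{-n/2}\operatorname{vol}Q$, which proves the second estimate. The last assertion follows from the two estimates and Lemma 3.2(2). ∎

### 7.2 Proof of Theorem 2

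The function $\psi$ is smooth and jointly convex, with $\partial_u^2\psi>0$. For fixed $\theta$ we have $\psi(\theta,u)=|u|+O(\log(2+|u|))$. The proof of Theorem 4.1 in [3] shows that for $b<b_c$,
$$b\eta'+\int_0^1|\zeta'y+\eta'|\,dy\ge c^*\max\{|\zeta'|,|\eta'|\},\qquad c^*>0.$$
Hence the minimum in (2.2) is attained at a unique, nondegenerate point. It follows that $\Phi$ is smooth and convex.

**Lemma 7.1.** *For fixed $\theta\in\mathbb R$, w.h.p.*
$$\frac1n\log\int_Pe^{\theta H}\,d\operatorname{vol}\le\Phi(\theta)+o(1),$$
*and equality holds if $\theta\ge0$.*

**Proof.** Let $\ell=2t-X\cdot\mathbf e\in\{0,1\}$. The convex function
$$\frac1n\Big[\frac{\zeta'\ell}M+\eta's+\sum_j\psi(\theta,\zeta'X_j/M+\eta')\Big]$$
converges in probability, uniformly on compact sets, to the function minimized in (2.2). So w.h.p. it has a bounded minimizer $(\zeta_n,\eta_n)$, and its minimum is $\Phi_n=\Phi(\theta)+o(1)$.

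Put $u_j=\zeta_nX_j/M+\eta_n$. Let $x$ be a random point of the cube with density
$$\prod_j\exp\big(\theta H(x_j)-u_j(2x_j-1)-\psi(\theta,u_j)\big).$$
On $P$ this density equals $e^{\theta H(x)-n\Phi_n}$. So the density $\varphi$ of $Ax$ satisfies
$$\varphi(\beta)=|\det A_{\{j_1,j_2\}}|^{-1}e^{-n\Phi_n}\int_Pe^{\theta H}\,d\operatorname{vol}.$$
The absolute value of the determinant lies in $[\frac14,1]$. Also $\varphi(\beta)=O(1)$, because $x_{j_1}$ and $x_{j_2}$ have bounded densities. This gives the upper bound.

If $\theta\ge0$, the density of $x$ is log-concave. Marginals of log-concave densities are log-concave [18], so $\varphi$ is log-concave too. It is supported in $[0,n]^2$, and its mean is $\beta$ by stationarity of $(\zeta_n,\eta_n)$. Jensen's inequality gives
$$\log\varphi(\beta)\ge\int\varphi\log\varphi\ge-2\log n,$$
which is the lower bound. ∎

We now prove the theorem. Let $(\zeta_v,\eta_v)$ be the minimizer in (2.2) at $\theta=0$. Let $y$ be uniform on $[0,1]$. Given $y$, let $\xi\in[0,1]$ have density proportional to $e^{-(\zeta_vy+\eta_v)(2\xi-1)}$. Stationarity says that
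$$\mathbb E[y(2\xi-1)]=0,\qquad\mathbb E[2\xi-1]=b.$$
These are the equations (1.1) with $\coth u-1/u$ in place of $\tanh u$. Moreover $\Phi'(0)=\mathbb EH(\xi)>0$.

For each $u$ we have $H(\xi)\le\log(2\cosh u)+u(2\xi-1)$, with equality for only one value of $\xi$. Take $u=\zeta y+\eta$ and average. By (1.2), this gives $\kappa_v<\kappa_c$.

Suppose that $\kappa<\kappa_v$. For $\theta<0$, Markov's inequality and Lemma 7.1 give, w.h.p.,
$$\frac{\operatorname{vol}(P\setminus P_+)}{\operatorname{vol}P}\le\exp\big(n[\Phi(\theta)-\Phi(0)-\theta\kappa\log2+o(1)]\big).$$
The exponent is negative when $\theta$ is close to zero. Together with Theorem 1, this proves (1).

Suppose that $\kappa>\kappa_v$, so that $\mathcal I>0$. By Theorem 1 we may replace $Q$ by $P(\log M)$. Markov's inequality with $\theta\ge0$ gives the upper bound in (2), and Lemma 3.2(1) then shows that $\mathcal I<\infty$.

For the lower bound, note that Lemmas 3.2(1) and 7.1 give $\Phi(\theta)\ge\theta\kappa'\log2-O(1)$ for each $\kappa'<\kappa_c$, uniformly in $\theta\ge0$. So for small $\varepsilon>0$ there is $\theta>0$ with $\Phi'(\theta)=\kappa\log2+\varepsilon$, and $\theta$ stays bounded as $\varepsilon\to0$.

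Apply Markov's inequality and Lemma 7.1 at points just above and just below $\theta$. They show that w.h.p. at least half of $\int_Pe^{\theta H}$ comes from the set where $|H/n-\Phi'(\theta)|\le\varepsilon/2$. This set lies in $P(\log M)$. Hence
$$\frac1n\log\operatorname{vol}P(\log M)\ge\Phi(\theta)-\theta(\kappa\log2+2\varepsilon)-o(1)\ge\Phi(0)-\mathcal I-2\theta\varepsilon-o(1).$$
Letting $\varepsilon\to0$ proves (2). ∎

## 8. The Number of Facets

As in [1, 11, 10], we show that a facet cuts off only a small part of a level surface of $H$. Theorem 6.3 applies to one point at a time, so we first extend it to whole neighborhoods by a Gaussian change of measure. In this section $|\cdot|$, distances and volumes are Euclidean.

**Proof of Theorem 3.** Condition on a typical $D$, and let $d=n-2$. The polytope $\tilde Q=\iota^{-1}Q$ has as many facets as $Q$, and w.h.p. it has dimension $d$.

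Put $\delta=\delta_0/4$. Call $p\in\tilde{\mathcal A}$ *missed* if
$$p\in[\delta,1-\delta]^n,\qquad H(p)\ge\log M+C_\delta\log n,\qquad p\notin\tilde Q.$$
Let $\mathcal M$ be the set of missed points. By Theorem 6.3 and (3.2), $\mathbb P_D(\mathcal E,\ p\in\mathcal M)\le e^{-cn}$ for each $p$.

Choose $0<\varepsilon_2\le\delta_0/2$ with $H(\varepsilon_2)\le\varepsilon_1/2$, and let
$$B=\ker\tilde A\cap[-\varepsilon_2,\varepsilon_2]^n.$$
For $y\in B$, the segment from $x^++y$ to $x^-+y$ lies in $[2\delta,1-2\delta]^n$. By Lemma 3.1, (F2) and concavity, it contains a unique point $p(y)$ with
$$H(p(y))=\log M-10\log n .$$

Let $\gamma_p$ be the Gaussian measure on $\tilde{\mathcal A}$ with center $p$ and variance $\log n/n$ in every direction. Call $y$ *good* if
$$p(y)\notin\tilde Q\quad\text{and}\quad\gamma_{p(y)}(\mathcal M)\le e^{-cn/2}.$$
By Lemma 6.4(1), Fubini's theorem and Markov's inequality,
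$$\mathbb P_D(\mathcal E,\ y\text{ is not good})\le5n^{-2}+e^{-cn/2}.$$
So w.h.p. the good points make up at least half of $B$. By Vaaler's theorem their volume is then at least $\frac12(2\varepsilon_2)^d$.

Put $r=\frac12\sqrt{c\log n}$. We claim that there is a constant $C_1$ such that, for every good $y$ and every $x\in\tilde{\mathcal A}\cap[2\delta,1-2\delta]^n$,

$$|x-p(y)|\le r\ \text{ and }\ x\notin\tilde Q\quad\Longrightarrow\quad H(x)\le\log M+C_1\log n.\tag{8.1}$$

Let $x+Z$ have law $\gamma_x$. Since $|\nabla H(x)|^2=O(n)$, with probability $1-o(1)$ we have
$$\|Z\|\le\delta,\qquad|Z|^2\le2\log n,\qquad\nabla H(x)\cdot Z\ge-\log n.$$
The Hessian of $H$ is bounded on $[\delta,1-\delta]^n$, so on this event $H(x+Z)\ge H(x)-O(\log n)$. Also, a half-space bounded by a hyperplane through $x$ avoids $\tilde Q$. So if (8.1) failed for a large $C_1$, we would have $\gamma_x(\mathcal M)\ge1/3$. But the Cauchy–Schwarz inequality gives
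$$\gamma_x(\mathcal M)^2\le\gamma_{p(y)}(\mathcal M)\exp\Big(\frac{n|x-p(y)|^2}{\log n}\Big)\le e^{-cn/4}.$$
This contradiction proves (8.1).

For every good $y$, the point $p(y)$ violates some facet inequality of $\tilde Q$. Suppose that $y,y'$ are good and that $p(y),p(y')$ violate the same inequality. Then the segment between these two points avoids $\tilde Q$. Let $L$ be its length.

If $L\ge2r$, let $x$ be the point of the segment at distance $r$ from $p(y)$, and put $\tau=r/L\le1/2$. Since $H''\le-4$ on $(0,1)$,
$$H(x)\ge\log M-10\log n+2\tau(1-\tau)L^2\ge\log M-10\log n+rL.$$
By (8.1), $rL\le(C_1+10)\log n$. So in all cases $L\le C_2\sqrt{\log n}$ for a constant $C_2$.

Now $y'-y$ differs from $p(y')-p(y)$ by a multiple of $x^+-x^-$ with coefficient in $[-1,1]$. Hence the good points belonging to one facet lie within $C_2\sqrt{\log n}$ of a segment of length at most $2\sqrt n$. They are covered by $n$ balls of radius $2C_2\sqrt{\log n}$ in $\ker\tilde A$, whose total volume is at most $n(8\pi eC_2^2\log n/d)^{d/2}$.

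The number of facets is therefore at least
$$\frac1{2n}\Big(\frac{\varepsilon_2^2\,d}{2\pi eC_2^2\log n}\Big)^{d/2}\ge\Big(\frac{c'n}{\log n}\Big)^{n/2}$$
for a constant $c'>0$. ∎

## 9. Open Problems

Theorem 3 leaves the number of facets between $n^{(1/2-o(1))n}$ and $n^{n}$. We expect the lower exponent to be correct. It is also natural to ask whether the logarithm can be removed, as it was in [10] for independent vertices.

Theorem 6.3 concerns each point separately. Does $Q$ contain, simultaneously, all $\delta$-regular points of $P$ with entropy at least $\log M+C\log n$? Some regularity assumption is needed, since a point whose fractional coordinates all carry even weights can lie outside $Q$ for reasons of parity.

Our lotteries are not constructed efficiently, and there is evidence that finding even one partition of exponentially small relative discrepancy is hard [12]. A polyhedral form of this hardness might be provable. Dynamic programming represents $Q$ as a projection of a polytope with $n^{O(1)}M$ facets. Under (2.1), must every such representation have exponentially many facets?
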